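\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\epsilon}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\vone}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}

\title{A universal dispersion penalty for peeling decoding of single-mode MET ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On the binary erasure channel with erasure probability $\eps$, the best codes of length $N$ and rate $1-\eps-z\sqrt{\eps(1-\eps)/N}$ fail with probability $Q(z)+o(1)$. We show that the peeling decoder cannot match this on any sequence of \emph{single-mode} multi-edge type (MET) ensembles of that design rate. Such ensembles have $N^{o(1)}$ edge types, each with $N^{1+o(1)}$ edges, and degrees at most $N^{0.7}$. Halfway through decoding, one edge type determines their density evolution in a well-conditioned way. They may be redesigned for every $N$, and they include all unpunctured irregular ensembles of this size with variable degrees at least two. Their failure probability is at least $\P(G+|G'|/31>z)-o(1)$, with $G,G'$ independent standard normal. The constant does not depend on the channel, the degrees, or the number of edge types and punctured nodes. The main tool is a noise stability inequality valid at every stable fixed point of every MET ensemble. A single-mode construction with $O(N)$ edges shows that a gap of order $N^{-1/2}$ is attainable.
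\end{abstract}

\section{Introduction}
Low-density parity-check (LDPC) codes approach the capacity of the binary erasure channel (BEC) under the peeling decoder of Luby \emph{et al.}~\cite{Luby}. Multi-edge type (MET) ensembles~\cite{RU} enlarge the design space with typed edges and punctured variable nodes. Puncturing allows capacity to be approached with a bounded number of edges per bit~\cite{PSU,PS}. Hinton and Wilson~\cite{HW} solved the mean evolution of the peeling decoder for MET ensembles as a step toward a finite-length theory. In their solution time is a vector $\vx$ with one coordinate per edge type, and the decoder's schedule chooses a path in $\vx$-space.

For a fixed irregular ensemble with one critical point, Amraoui \emph{et al.}~\cite{AMRU} proved a Gaussian scaling law around the threshold. Dembo and Montanari~\cite{DM} proved its leading correction for Poisson ensembles, and the covariance evolution is solved in~\cite{NKS}. These laws are used to optimize degree distributions at a given length, and \cite{AMU} proposes doing the same for MET ensembles. The ultimate target of such an optimization is the normal approximation~\cite{PPV}: at rate $1-\eps-z\sqrt{v/N}$, where $v=\eps(1-\eps)$ is the channel dispersion, the best codes fail with probability $Q(z)+o(1)$. The scaling laws do not say whether this target can be reached, because the ensemble may change with $N$. For irregular ensembles it must change, since a gap of order $N^{-1/2}$ needs mean degree of order $\log N$ and largest degree of order $\sqrt N$~\cite{KU}.

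In this paper we prove that the target is out of reach for all \emph{single-mode} sequences of MET ensembles. Roughly, these have subpolynomial complexity per bit and a well-conditioned one-dimensional transfer chart (Definition~\ref{def}). Measured by design rate, their dispersion is at least $1.001\,v$. The numerical value is not optimized. What matters is that it is absolute, so within this class larger degrees, more edge types and more punctured nodes cannot remove the loss. We also show that the loss can be kept to a constant factor.

The proof uses the freedom of schedule noted in~\cite{HW} to stop the decoder at a prescribed point of $\vx$-space. A successful decoder must have nearly as many checks as unknowns there. We compute the variance of the difference, and bound it from below through a new inequality: resampling a fraction $\delta$ of the channel changes only an $O(\sqrt\delta)$ fraction of the extrinsic erasures, with an absolute constant.

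Section~\ref{sec:bg} fixes notation and Section~\ref{sec:res} states the results. Section~\ref{sec:noise} proves the noise stability inequality. Section~\ref{sec:dec} analyzes the stopped decoder and proves the main theorem. Section~\ref{sec:disc} discusses its scope, and the Appendix gives the construction.

\section{Background}\label{sec:bg}
\subsection{Multi-edge type ensembles}
An ensemble with transmitted length $N$ and $n_e$ edge types has $N\nu_{b,\vd}$ variable nodes with $d_i$ sockets of type $i$. These are transmitted if $b=1$ and punctured if $b=0$. It also has $N\mu_{\vd}$ check nodes, and every node has at least one socket. Put
\begin{gather*}
\nu_b(\vx)=\sum_{\vd}\nu_{b,\vd}\vx^{\vd},\qquad \mu(\vx)=\sum_{\vd}\mu_{\vd}\vx^{\vd},\\
\nu(\eps,\vx)=\nu_0(\vx)+\eps\,\nu_1(\vx),
\end{gather*}
so that $\nu_1(\vone)=1$. Each side has $E_i=Ne_i$ sockets of type $i$, and these are matched uniformly at random, independently for each $i$. The design rate is $R=\nu(1,\vone)-\mu(\vone)$. Write $\lambda_i=\nu_{x_i}/e_i$ and $\rho_i=\mu_{x_i}/e_i$, where subscripts $x_i$ denote partial derivatives.

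We write $\bar a=1-a$ and $g(a)=a\bar a$. Operations and inequalities on vectors are coordinatewise, and distances are in the maximum norm. The fixed point equations of density evolution are
\begin{equation}\label{eq:de}
x_i=1-\rho_i(\bar\vy),\qquad y_i=\lambda_i(\eps,\vx).
\end{equation}
We abbreviate them as $\vt=F(\vt)$ with $\vt=(\vx,\vy)$. The map $F$ is nondecreasing on the cube $[0,1]^{2n_e}$, and $J$ denotes its Jacobian. The average extrinsic erasure probability of the transmitted bits is $h=\nu_1(\vx)$.

\subsection{Peeling decoder}
The decoder repeatedly finds a check with a single edge to an unknown variable and recovers that variable. It ends at the maximal stopping set, whatever the order of the steps.

We say that it \emph{succeeds} if at most $N^{2/5}$ variable nodes, transmitted or punctured, remain unknown. Let $P_N$ be the failure probability, averaged over the graph and the channel. The probability that the decoder does not empty the graph is at least $P_N$.

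Throughout, $\eps\in(0,1)$ is fixed, $v=g(\eps)$, and $a\lesssim b$ means $a\le N^{o(1)}b$.

\section{Dispersion of single-mode ensembles}\label{sec:res}
Fix $x_1=\xi$ and drop the equation for $x_1$ from \eqref{eq:de}. We call the remaining equations the \emph{frozen system}.

\begin{definition}\label{def}
A sequence of ensembles, one for each $N$, is \emph{single-mode} at $\eps$ if the following hold for some $\Lambda=N^{o(1)}$.
\begin{itemize}
\item[(S1)] $n_e\le\Lambda$, $1/\Lambda\le e_i\le\Lambda$, and all node degrees are at most $N^{0.7}$.
\item[(S2)] For each $\xi$ in an interval $I=[\xi_0,\xi_0+1/\Lambda]$, the frozen system has a solution $\vt(\xi)\in[1/\Lambda,1]^{2n_e}$. Any point of the cube with $x_1=\xi$ that satisfies this system to within $r$ lies within $\Lambda r$ of $\vt(\xi)$.
\item[(S3)] $\nu_1(\vx(\xi_0))=1/2$, and $y_1(\xi)$ increases on $I$ with slope at least $1/\Lambda$. The entries of $J$ are at most $\Lambda$ at all points of the cube within $1/\Lambda$ of the curve $\vt(I)$.
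\end{itemize}
\end{definition}

The definition makes no assumption about the threshold or about the critical points of the full system \eqref{eq:de}.

\begin{theorem}\label{thm:main}
If a single-mode sequence has design rate $R\ge1-\eps-z\sqrt{v/N}$ for a fixed real $z$, then
\[
\liminf_{N\to\infty}P_N\ \ge\ \P\bigl(G+|G'|/31>z\bigr)\ >\ Q(z),
\]
where $G,G'$ are independent standard normal variables. For $z\ge0$ the bound is at least $Q(z/\sqrt{1.001})$.
\end{theorem}

\begin{corollary}
The conclusion of Theorem~\ref{thm:main} holds for every sequence of unpunctured irregular ensembles of that design rate with mean variable degree $N^{o(1)}$, variable degrees at least two, and all degrees at most $N^{0.7}$.
\end{corollary}
\begin{IEEEproof}
Here $n_e=1$ and the frozen system is $y=\eps\nu_1'(\xi)/e_1$. Define $\xi_0$ by $\nu_1(\xi_0)=1/2$, so that $1-\xi_0\ge1/(2e_1)$. For $\xi\ge\xi_0$ both $\nu_1'$ and $\nu_1''$ are at least $2\nu_1\ge1$. Hence $y$ and $y'$ are at least $\eps/e_1$. A probability generating function has derivative at most $1/(1-s)$ at $s$. Thus (S1)--(S3) hold with $\Lambda=8e_1/\eps$.
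\end{IEEEproof}

The next result, proved in the Appendix, shows that $N^{-1/2}$ is the correct order of the gap for this class.

\begin{theorem}\label{thm:ach}
There is an absolute constant $C$ with the following property. For every $\eps\in(0,1)$ and $A\ge1$, some single-mode sequence has a bounded number of edge types, $O(N)$ edges, and $R\ge1-\eps-2A/\sqrt N$ for large $N$. With probability at least $1-C/A-o(1)$, its decoder succeeds and recovers every transmitted bit, and the true rate is at least $R-N^{-3/5}$.
\end{theorem}

We record two consequences of Definition~\ref{def}. Let
\[
m(\xi)=\xi-1+\rho_1(\bar\vy(\xi))
\]
be the slack in the dropped equation. By~\cite{HW}, $e_1y_1m$ is the mean fraction of degree-one checks of type 1.

\begin{lemma}\label{lem:curve}
Let $\xi\in I$, and let $k$ range over the coordinates other than $x_1$.
\begin{itemize}
\item[(a)] If $\vt$ is in the cube, $x_1\ge\xi$, and $t_k\ge F_k(\vt)-r$ for all $k$, then $\vt\ge\vt(\xi)-\Lambda r\vone$.
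\item[(b)] The curve is continuously differentiable, and $0\le\vt'(\xi)\le\Lambda^2\vone$. If $\vw\ge0$ and $w_k\le(J\vw)_k$ for all $k$, with $J$ taken at $\vt(\xi)$, then $(J\vw)_{x_1}\le(1-m'(\xi))w_{x_1}$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) The monotone map that sets $x_1=\xi$ and replaces $t_k$ by $(F_k(\vt)-r)_+$ sends $\vt$ below itself. Its iterates decrease to a point that satisfies the frozen system to within $r$. Now apply (S2).

(b) Let $J_0$ be $J$ without the row and column of $x_1$. Suppose its spectral radius is at least one, with eigenvector $\vw\ge0$. Then $\vt(\xi)-s\vw$ satisfies the hypothesis of (a) with $r=O(s^2)$, which is impossible for small $s>0$. So $(\mathrm{Id}-J_0)^{-1}$ exists and is nonnegative.

By (S2) and (S3) the curve is $\Lambda^2$-Lipschitz. The implicit function theorem gives $(t_k')_k=(\mathrm{Id}-J_0)^{-1}(\partial F_k/\partial x_1)_k$. The hypothesis on $\vw$ therefore gives $\vw\le w_{x_1}\vt'$. Finally, $(J\vt')_{x_1}=1-m'$.
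\end{IEEEproof}

\section{Noise stability for MET density evolution}\label{sec:noise}
This section applies to every MET ensemble. Section~\ref{sec:dec} will show that the relevant variance, per transmitted bit, is
\begin{multline}\label{eq:S}
S(\vt)=\nu(\eps,\vx)-\nu(\eps^2,\vx^2)+\mu(\bar\vy)-\mu(\bar\vy^2)\\
-\sum_ie_i\,g(\bar x_iy_i).
\end{multline}
The total number of erasures accounts for $vh^2$ of it. We must show that a fixed multiple of $v$ is left over, although the terms of \eqref{eq:S} may be large and nearly cancel.

We compare two erasure patterns on the same graph, the second obtained by resampling each position of the first with probability $\delta$. Let $p_i$ and $q_i$ be the probabilities that a type-$i$ check message and variable message, respectively, are erased for the first pattern only. Density evolution for the pair gives
\begin{equation}\label{eq:pair}
\begin{aligned}
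\theta_ip_i&=\rho_i(\bar\vy)-\rho_i(\bar\vy-\vq),\\
\theta_iq_i&=\lambda_i(\eps,\vx)-\lambda_i(\eps-\delta v,\vx-\vp),
\end{aligned}
\end{equation}
with all $\theta_i=1$. We allow $\theta_1$ to be slightly larger than one in order to handle approximate fixed points. The corresponding probability for extrinsic messages is $\Delta=h-\nu_1(\vx-\vp)$.

Recursions for pairs are standard~\cite{AB}, as is the link between variance and sensitivity to resampling~\cite{BKS,Chat}. Our proofs use \eqref{eq:pair} only as a system of equations.

\subsection{An inequality for one node}
A variable node multiplies erasure probabilities, and a check node multiplies their complements. We treat both as a \emph{product node}. Its inputs are pairs $(a_j,\alpha_j)$ with $0\le\alpha_j\le g(a_j)$, and its outputs are
\[
a_j'=\prod_{l\ne j}a_l,\qquad \alpha_j'=a_j'-\prod_{l\ne j}(a_l-\alpha_l).
\]
The outputs again satisfy $0\le\alpha_j'\le g(a_j')$. Define the \emph{outflow} at socket $j$ by
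\begin{equation}\label{eq:flow}
\phi_j=g(a_j)\alpha_j'^{\,3}+3\alpha_j'^{\,2}\alpha_j-g(a_j')\alpha_j^3-3\alpha_j^2\alpha_j',
\end{equation}
and the \emph{charge} of the node by
\[
\kappa=\sum_j\alpha_j(2a_j'-\alpha_j')-2\Bigl[\prod_ja_j-\prod_j(a_j-\alpha_j)\Bigr].
\]

\begin{lemma}\label{lem:node}
At a product node of any degree, $\sum_j\phi_j\le18\kappa$.
\end{lemma}
\begin{IEEEproof}
Both sides vanish for degrees one and two. For degree three, let the inputs be $(a,\alpha)$, $(b,\beta)$, $(c,\gamma)$. Expansion gives $\kappa=\alpha\beta\gamma$. The third output is $(ab,\hat\gamma-\alpha\beta)$ with $\hat\gamma=b\alpha+a\beta$, and the others are similar. Hence
\begin{multline*}
\sum_j\phi_j\le\sum_{\rm cyc}\bigl[g(c)\hat\gamma^3+3\hat\gamma^2\gamma-g(ab)\gamma^3-3\gamma^2\hat\gamma\bigr]\\
+3\alpha\beta\gamma(\alpha+\beta+\gamma).
\end{multline*}
The cyclic sum is a cubic form in $\alpha,\beta,\gamma$. Up to symmetry, its coefficients are
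\begin{align*}
\alpha^3:&\quad b^3g(c)+c^3g(b)-g(bc)\le0,\\
\alpha^2\beta:&\quad 3ab^2g(c)+3c^2-3c\le0,\\
\alpha\beta\gamma:&\quad 6(ab+bc+ca).
\end{align*}
The first inequality uses $g(bc)=b^2g(c)+c^2g(b)+g(b)g(c)$. Since $\alpha\le g(a)$, and likewise for $\beta$ and $\gamma$,
\[
6(ab+bc+ca)+3(\alpha+\beta+\gamma)\le\sum_{\rm cyc}(3a^2+3a)\le18 .
\]

A node of larger degree splits into two nodes of smaller degree joined by an edge, without changing its outputs. Let that edge carry $(a,\alpha)$ in one direction and $(b,\beta)$ in the other. Its two outflows cancel. The charges add, because
\[
\alpha(2b-\beta)+\beta(2a-\alpha)=2[ab-(a-\alpha)(b-\beta)].
\]
The result follows by induction.
\end{IEEEproof}

\subsection{The inequality for an ensemble}
\begin{lemma}\label{lem:noise}
Let $\vt$ be a point of the cube that solves the frozen system, with slack $m$. Let $1\le\theta_1\le2$, let $\theta_i=1$ for $i>1$, and put $\eta=e_1(\theta_1-1)$. Assume that $\eta\le1$, that $|m|\le(\theta_1-1)g(x_1)$, and that
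\begin{equation}\label{eq:stable}
0\le(\theta\vp,\theta\vq)\le J(\vp,\vq)\quad\text{implies}\quad(\vp,\vq)=0 .
\end{equation}
Then, for $\delta\in[0,1]$, every solution of \eqref{eq:pair} with $0\le(\vp,\vq)\le(g(\vx),g(\vy))$ satisfies
\begin{equation}\label{eq:ns}
\Delta\le\sqrt{19\delta}+O\bigl((\eta/v)^{1/3}\bigr).
\end{equation}
Moreover,
\begin{equation}\label{eq:var}
S(\vt)\ge vh^2+\frac{v\,g(h)^3}{57}-O(\eta^{1/3}).
\end{equation}
The implied constants are absolute.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: a potential.} Define
\begin{multline*}
\Psi_\delta(\vp,\vq)=\nu(\eps-\delta v,\vx-\vp)+\mu(\bar\vy-\vq)\\
+\sum_ie_i\bigl[p_iy_i+q_i\rho_i(\bar\vy)-\theta_ip_iq_i\bigr].
\end{multline*}
Call a point of the box $0\le(\vp,\vq)\le(g(\vx),g(\vy))$ \emph{admissible} if \eqref{eq:pair} holds with $\ge$ in place of equality. The top corner is admissible for every $\delta$. Indeed, Jensen's inequality gives $\rho_i(\bar\vy^2)\ge\rho_i(\bar\vy)^2$ and $\lambda_i(\eps^2,\vx^2)\ge y_i^2$, and we have $g(x_1-m)\le\theta_1g(x_1)$.

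From an admissible point, alternately lower $\vq$ and $\vp$ to the values prescribed by \eqref{eq:pair}. This preserves admissibility and converges to the largest solution below the starting point. While $\vq$ is being lowered,
\[
\partial\Psi_\delta/\partial q_i=e_i[\rho_i(\bar\vy)-\rho_i(\bar\vy-\vq)-\theta_ip_i]\le0,
\]
and similarly for $\vp$. So $\Psi_\delta$ does not decrease along the way.

It suffices to treat the largest solution in the box, which is nondecreasing in $\delta$. Let $\psi(\delta)$ and $\Delta(\delta)$ be the values of $\Psi_\delta$ and $\Delta$ at this solution. A solution for $\delta$ is admissible for every $\delta'<\delta$, so
\begin{equation}\label{eq:mono}
\psi(\delta')\ge\psi(\delta)+(\delta-\delta')\,v\,(h-\Delta(\delta)).
\end{equation}
At $\delta=0$ the right sides of \eqref{eq:pair} are at most $J(\vp,\vq)$. By \eqref{eq:stable} the solution is then zero, and $\psi(0)=\Psi_0(0,0)$.

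\emph{Step 2: the total charge is small.} Give each variable node the input $(x_i,p_i)$ at its type-$i$ sockets. Give a transmitted node one more socket, for the channel, with input $(\eps,\delta v)$. Give each check node the inputs $(\bar y_i,q_i)$. Let $K$ be the sum of all charges divided by $N$. By \eqref{eq:pair},
\begin{align*}
K={}&\delta v(2h-\Delta)+2\sum_ie_i[p_iy_i+q_i\rho_i(\bar\vy)-\theta_ip_iq_i]\\
&-2[\nu(\eps,\vx)-\nu(\eps-\delta v,\vx-\vp)]\\
&-2[\mu(\bar\vy)-\mu(\bar\vy-\vq)]\\
={}&\delta v(2h-\Delta)-2[\psi(0)-\psi(\delta)].
\end{align*}
Taking $\delta'=0$ in \eqref{eq:mono} gives $K\le\delta v\Delta$.

\emph{Step 3: the total outflow is large.} The outflow \eqref{eq:flow} is a convex function of the output $(a_j',\alpha_j')$. All type-$i$ sockets on one side have the same input. Replacing their outputs by the average output can therefore only lower their total outflow.

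The average outputs are $(y_i,\theta_iq_i)$ on the variable side and $(\rho_i(\bar\vy),\theta_ip_i)$ on the check side. Since $g(a)=g(\bar a)$, the two sides then cancel for $i>1$. For $i=1$ they cancel up to $O(N\eta)$.

At a channel socket with output $(a',\alpha')$, the outflow is
\[
v\alpha'^{\,3}+3\delta v\,\alpha'(\alpha'-\delta v)-g(a')(\delta v)^3\ge v\alpha'^{\,3}-(\delta v)^3 .
\]
The average of $\alpha'$ over these sockets is $\Delta$. Summing Lemma~\ref{lem:node} over all nodes and using Step 2 gives
\[
\Delta^3\le18\delta\Delta+\delta^3+O(\eta/v).
\]
If $\Delta^2>19\delta$, the first two terms on the right total at most $0.95\Delta^3$, so $\Delta^3=O(\eta/v)$. This proves \eqref{eq:ns}.

\emph{Step 4: the variance.} The identity
\[
g(x)y+g(y)\bar x-g(x)g(y)=g(\bar xy)
\]
shows that $S(\vt)=\Psi_0(0,0)-\Psi_1(g(\vx),g(\vy))+O(\eta)$. By Step 1 this is at least $\psi(0)-\psi(1)-O(\eta)$. Summing \eqref{eq:mono} over a fine partition of $[0,1]$ gives
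\[
S(\vt)\ge vh^2+v\int_0^1\bigl(g(h)-\Delta(\delta)\bigr)\,d\delta-O(\eta).
\]
The integrand is nonnegative, because $\nu_1(\vx-\vp)\ge\nu_1(\vx^2)\ge h^2$. Now use \eqref{eq:ns} and $\int_0^1(g(h)-\sqrt{19\delta})_+\,d\delta=g(h)^3/57$.
\end{IEEEproof}

\section{Peeling decoder with one edge type held back}\label{sec:dec}
From now on the sequence is single-mode.

\subsection{Exposing the graph}
We expose the matching during decoding by means of independent labels, as Janson and Luczak do for cores~\cite{JL}. Give every socket an independent uniform label in $(0,1)$. Type-$i$ sockets have a threshold $x_i$ on the variable side and $y_i$ on the check side. All thresholds start at one and decrease. A socket \emph{rings} when its threshold reaches its label, and is \emph{quiet} until then.

A variable node is \emph{unknown} if it is erased or punctured and all its sockets are quiet. An unpaired variable socket is \emph{ready} if its node is not unknown. An unpaired check socket is ready if all other sockets of its check have rung.

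In one step we choose a ready socket and lower the threshold of its type on the opposite side until an unpaired socket rings. We then pair the two. Unpaired sockets are always quiet. Given the past, quiet labels are independent and uniform below their thresholds. The partner is therefore uniform, and these steps run the peeling decoder on a random graph from the ensemble.

Let $L_i$ be the number of unpaired type-$i$ sockets on either side. Define the following functions of the labels and erasures:
\begin{itemize}
\item $U(\vx)$ is the number of unknown variable nodes, and $X_i(\vx)$ is the number of their type-$i$ sockets.
\item $B(\vy)$ is the sum over checks of $(k-1)_+$, where $k$ is the number of quiet sockets of the check.
\item $Y_i(\vy)$ is the number of quiet type-$i$ sockets on checks with $k\ge2$.
\end{itemize}
The numbers of ready sockets of type $i$ on the two sides are $L_i-X_i$ and $L_i-Y_i$. At fixed thresholds,
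\begin{equation}\label{eq:means}
\E X_i=E_ix_i\lambda_i(\eps,\vx),\qquad \E Y_i=E_iy_i(1-\rho_i(\bar\vy)).
\end{equation}

A quiet check socket can be paired only if it is the only quiet socket of its check. Hence $\sum_iL_i-B$ counts the checks that still have an unpaired socket. The number of unknowns minus the number of such checks is
\[
D=U(\vx)+B(\vy)-\sum_iL_i .
\]
A step that recovers a variable also uses up a check, so $D$ never decreases. It starts at $-Z$, where $Z$ is the number of received bits minus $NR$. Thus success implies that, at all times,
\begin{equation}\label{eq:window}
-Z\le D\le N^{2/5}.
\end{equation}

We measure time so that the moving threshold decays exponentially at rate one. While $x_i$ or $y_i$ is moving, $L_i$ drops by one at rate $L_i$. Therefore $M_i=L_i/(x_iy_i)$ is a martingale starting at $E_i$, under any schedule.

\subsection{Location of the stopped decoder}
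Fix $\xi\in I$ and do not let $x_1$ fall below $\xi$. A step that reaches this cap is abandoned. Let $T$ be the time at which no permitted step remains. Decoding can be resumed afterwards without the cap, so \eqref{eq:window} applies at $T$. Put
\[
\Phi(\vt)=\nu(\eps,\vx)+\mu(\bar\vy)-\mu(\vone)+\sum_ie_i\bar x_iy_i .
\]

\begin{lemma}\label{lem:loc}
There is $r\lesssim N^{-0.3}$ such that, outside an event of probability $o(1)$ uniformly in $\xi\in I$, success implies the following at time $T$. The thresholds are within $r$ of $\vt(\xi)$. The number of ready sockets is within $Nr$ of $E_1y_1(\xi)m(\xi)$. Finally, $D$ is within $Nr$ of $N\Phi(\vt(\xi))$.
\end{lemma}
\begin{IEEEproof}
Each of $U,B,X_i,Y_i$ is a sum of independent node terms that are monotone in $\vt$ and at most $N^{0.7}$. The variance of $X_i$ is at most the expected sum of the squared degrees of the unknown nodes. That expectation is $\lesssim N^{1.7}$ everywhere. By (S3) it is $\lesssim N$ within $1/\Lambda$ of the curve. The other three variances are $\lesssim N$, because one label changes a node term by at most two.

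Apply Bernstein's inequality on a grid of mesh $N^{-3}$, which has $\exp(N^{o(1)})$ points, and interpolate by monotonicity. With probability $1-o(1)$, all deviations from the means are $\lesssim N^{0.85}$ on the cube, and $\lesssim N^{0.7}$ within $1/(2\Lambda)$ of the curve.

Stop for the moment if a threshold reaches $1/(2\Lambda)$. Up to that time $M_i$ has variance $\lesssim N$. By Doob's inequality, with probability $1-o(1)$ we have $|M_i-E_i|\le N^{0.6}$ throughout, for all $i$.

The ready counts are nonnegative, so \eqref{eq:means} gives $\vt\ge F(\vt)-r_0\vone$ with $r_0\lesssim N^{-0.15}$. By Lemma~\ref{lem:curve}(a), $\vt\ge\vt(\xi)-\Lambda r_0\vone$. So no threshold reaches $1/(2\Lambda)$ by time $T$, and at that time $U\ge(\eps/2-o(1))N$.

If $x_1>\xi$ at $T$, the decoder has halted and failed. Otherwise all ready counts vanish, except possibly that of type-1 check sockets. The frozen system then holds to within $r_0$, and (S2) puts $\vt$ within $\Lambda r_0$ of $\vt(\xi)$. The sharper deviation bound now applies, and (S2) improves the distance to $\lesssim N^{-0.3}$. The last two claims follow from \eqref{eq:means} and from
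\[
\E U+\E B-\sum_iE_ix_iy_i=N\Phi(\vt),
\]
after enlarging $r$ by a factor $N^{o(1)}$.
\end{IEEEproof}

\subsection{Choice of the stopping point}
Assume the rate hypothesis of Theorem~\ref{thm:main}. It suffices to consider a subsequence on which the success probability is bounded away from zero. Since $Z\le N^{0.6}$ with probability $1-o(1)$, Lemma~\ref{lem:loc} and \eqref{eq:window} give the deterministic bounds
\[
-m(\xi)\lesssim N^{-0.3},\qquad|\Phi(\vt(\xi))|\lesssim N^{-0.3}\qquad(\xi\in I).
\]

On the curve the only partial derivative of $\Phi$ that can be nonzero is $\partial\Phi/\partial y_1=-e_1m$. Hence $d\Phi/d\xi=-e_1m\,y_1'$. Integrate this over $[\xi_0,\xi_0+N^{-0.05}]$ and use $y_1'\ge1/\Lambda$. Some $\xi_1$ in that interval must have $m(\xi_1)\lesssim N^{-0.25}$.

Now let $\xi$ minimize $m(\xi)+N^{-0.1}\xi$ on $[\xi_1,\xi_1+N^{-0.05}]$. The minimum is not at the right endpoint, because $N^{-0.15}$ dominates our bounds on $m$. Therefore
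\begin{equation}\label{eq:xi}
|m(\xi)|\lesssim N^{-0.25},\qquad m'(\xi)\ge-N^{-0.1}.
\end{equation}

Fix this $\xi$ and put $\theta_1=1+2N^{-0.1}$. By Lemma~\ref{lem:curve}(b), condition \eqref{eq:stable} holds at $\vt(\xi)$, and $h=1/2+o(1)$. Also $g(\xi)\ge1/(2\Lambda^2)$ and $\eta=o(1)$. So Lemma~\ref{lem:noise} applies for large $N$ and gives
\begin{equation}\label{eq:sigma}
\sigma^2:=\frac{S(\vt(\xi))}{v}-h^2\ge\frac1{3648}-o(1).
\end{equation}

\subsection{Fluctuation of the stopped decoder}
Let $\cA$ be the event that decoding succeeds and the estimates of Lemma~\ref{lem:loc} and its proof hold. Put $\vt^\circ=\vt(\xi)-2r\vone$. Stop the process at $T$, or earlier if a threshold reaches its value in $\vt^\circ$. The latter does not happen on $\cA$.

Let $\cF$ be the filtration that first reveals the $N$ erasure indicators one at a time and then follows the process. Define the martingales
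\[
H=\E[U(\vx^\circ)+B(\vy^\circ)\mid\cF],\qquad W=H-\sum_ix_i^\circ y_i^\circ M_i .
\]
Their jumps are bounded by an absolute constant. Angle brackets denote predictable covariation.

\begin{lemma}\label{lem:fluct}
On $\cA$ we have $D_T=W_T+o_P(\sqrt N)$ and $\langle W\rangle_T=NS(\vt(\xi))+o_P(N)$.
\end{lemma}
\begin{IEEEproof}
At time $T$ put $s_i=1-x_i^\circ/x_i$ and $s_i'=1-y_i^\circ/y_i$. These are the conditional probabilities that a quiet socket rings before $\vt^\circ$, and they are $\lesssim N^{-0.3}$. To first order in them,
\begin{align*}
U(\vx)-\E[U(\vx^\circ)\mid\cF_T]&\approx\textstyle\sum_is_iX_i,\\
B(\vy)-\E[B(\vy^\circ)\mid\cF_T]&\approx\textstyle\sum_is_i'Y_i,\\
L_i-x_i^\circ y_i^\circ M_i&\approx(s_i+s_i')L_i .
\end{align*}
The three errors are $\lesssim N^{-0.6}$ times, respectively, the sum of squared degrees of unknown nodes, the number of checks, and $L_i$. The first of these is $\lesssim N$ with probability $1-o(1)$, by monotonicity and Markov's inequality at $\min(\vx(\xi)+r\vone,\vone)$. So the errors are $\lesssim N^{0.4}$.

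The first-order terms contribute $-\sum_is_i(L_i-X_i)-\sum_is_i'(L_i-Y_i)$ to $D_T-W_T$. By Lemma~\ref{lem:loc} and \eqref{eq:xi} there are $\lesssim N^{0.75}$ ready sockets, so this has size $\lesssim N^{0.45}$. The first claim follows.

We now compute the brackets. Write $c_i=x_i^\circ y_i^\circ$. Different $M_i$ never jump together, and
\[
\langle c_iM_i\rangle_T=c_i^2\int M_i\,d\frac1{x_iy_i}=E_i\,g(c_i)+o(N/n_e).
\]

When a type-$i$ variable socket rings, $H$ drops by the conditional probability that its node is counted in $U(\vx^\circ)$. These drops sum, over the quiet sockets, to $\E[X_i(\vx^\circ)\mid\cF]$. On the check side the corresponding sum is $\E[Y_i(\vy^\circ)\mid\cF]$. In both cases a socket with a nonzero drop is unpaired, so its ring also lowers $M_i$ by $1/(x_iy_i)$.

By Doob's inequality, \eqref{eq:means} and \eqref{eq:xi}, with probability $1-o(1)$ both sums stay within $N^{0.75+o(1)}$ of $E_ic_i$, for all $i$. Consequently, whatever path the thresholds take,
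\begin{align*}
\langle H,c_iM_i\rangle_T&=E_ic_i^2\int d\frac1{x_iy_i}+o(N/n_e)\\
&=E_i\,g(c_i)+o(N/n_e).
\end{align*}

Next write $H-\E H=\sum_nH_n$, with one centered martingale per node. Let $H_n^\circ$ be the centered node term at $\vt^\circ$, and let $d_n$ be the degree of the node. No two $H_n$ jump together, so the quadratic variations satisfy $[H]=\sum_n[H_n]$. For the same reason the martingales $H_n^2-[H_n]$ are orthogonal.

Bounded differences give $\E(H_n^\circ)^4=O(d_n^2)$. By the Burkholder--Davis--Gundy inequality, $H_n^2-[H_n]$ has second moment $O(d_n^2)$. Since $\sum_nd_n^2\lesssim N^{1.7}$,
\begin{align*}
[H]_T&=\textstyle\sum_nH_{n,T}^2+o_P(N),\\
\textstyle\sum_n(H_n^\circ)^2&=\Var\,U(\vx^\circ)+\Var\,B(\vy^\circ)+o_P(N).
\end{align*}
On $\cA$, the Efron--Stein inequality gives $\E[(H_n^\circ-H_{n,T})^2\mid\cF_T]\lesssim d_nN^{-0.3}$. By Cauchy--Schwarz the two sums of squares therefore differ by $o_P(N)$. The jumps are bounded, so also $\langle H\rangle_T=[H]_T+o_P(N)$. Combining the brackets,
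\[
\langle W\rangle_T=\Var\,U(\vx^\circ)+\Var\,B(\vy^\circ)-\sum_iE_i\,g(c_i)+o_P(N).
\]

Finally, since $(k-1)_+=k-1+1_{\{k=0\}}$,
\begin{align*}
\Var\,U(\vx)/N&=\nu(\eps,\vx)-\nu(\eps^2,\vx^2),\\
\Var\,B(\vy)/N&=\mu(\bar\vy)-\mu(\bar\vy^2)+\textstyle\sum_ie_ig(y_i)(1-2\rho_i(\bar\vy)).
\end{align*}
Replacing $\vt^\circ$ by $\vt(\xi)$ and $\rho_i(\bar\vy)$ by $\bar x_i$ changes the total by $o(N)$. The identity $g(y)(2x-1)-g(xy)=-g(\bar xy)$ then gives \eqref{eq:S}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Regard $Z$ as a martingale that moves only while the erasures are revealed. With $h^\circ=\nu_1(\vx^\circ)$ we have $\langle Z\rangle=Nv$ and $\langle W,Z\rangle=-Nvh^\circ$. Hence
\[
W'=W-\E W+h^\circ(Z-\E Z)
\]
has terminal covariation zero with $Z$. On $\cA$ its bracket at $T$ is $Nv\sigma^2+o_P(N)$.

After the erasures are revealed, stop $W'$ as soon as its bracket is at least $Nv\sigma^2$. If this never happens, extend it by an independent Brownian motion until it does. The terminal value $W''$ differs from $W'_T$ by $o_P(\sqrt N)$ on $\cA$.

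The martingale central limit theorem~\cite{JS} states that martingales whose jumps tend uniformly to zero, and whose terminal brackets converge in probability to a constant matrix, are asymptotically normal with that covariance. By \eqref{eq:sigma} it applies here and gives
\[
\Bigl(\frac{Z-\E Z}{\sqrt{Nv}},\ \frac{W''}{\sigma\sqrt{Nv}}\Bigr)\Longrightarrow(G,G').
\]
Convergence to a normal law in the plane is uniform over convex sets.

On $\cA$, \eqref{eq:window} and Lemma~\ref{lem:fluct} confine $W''$ to an interval of length $Z+o_P(\sqrt N)$. Up to this error, its endpoints are deterministic affine functions of $Z$. Among intervals of a given length, the centered one has the largest normal measure. Since $\E Z\le z\sqrt{Nv}$,
\[
1-P_N\le\P(2\sigma|G'|\le z+G)+o(1).
\]
By \eqref{eq:sigma}, $2\sigma>1/31$ for large $N$, which proves the bound. The last statement follows from $|G'|\ge G'$ and $31^{-2}>0.001$.
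\end{IEEEproof}

\section{Discussion of the bound and its hypotheses}\label{sec:disc}
An optimal decoder needs only that enough bits arrive in total. The peeling decoder must also keep the remaining system nearly square halfway through its run. Lemma~\ref{lem:noise} shows that this second requirement carries its own randomness of order $\sqrt N$, whatever the degrees.

That lemma needs no assumption on the ensemble. At any fixed point where $J$ has spectral radius below one, we may take $\theta_1=1$ and obtain $\Delta\le\sqrt{19\delta}$. Letting $\theta_1$ decrease to one extends \eqref{eq:var}, with no error term, to spectral radius equal to one.

The single-mode hypothesis is used to bring the decoder to a point of $\vx$-space fixed in advance. If several parts of the graph advance independently, or if there are polynomially many edge types, the path may depend on the noise itself. Long spatially coupled chains are not covered, and we have not proved the theorem for all MET sequences. The bound is also stated for the design rate, so it does not address graphs with many redundant checks. Whether peeling can attain the channel dispersion in either setting remains open.

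\appendix
Here we prove Theorem~\ref{thm:ach}. The construction uses punctured nodes and pilot bits as in~\cite{PSU,PS}, the identity $a^2+(2a-a^2)=2a$ behind erasure polarization~\cite{Arikan}, and a few checks of large degree in the spirit of~\cite{LT}. Below, $C$ denotes absolute constants.

\emph{The ensemble.} A \emph{block} is a tree with a central node joined to three outer nodes. Each outer node has two free ends, called \emph{ports}. Each of the four nodes is labeled as a check or a variable, which gives 16 labelings. Let $\ell$ be the largest integer with $4^\ell\le N^{0.7}$. Take the following parts:
\begin{itemize}
\item $N$ blocks whose outer nodes are checks and whose center is a transmitted variable;
\item $\lfloor\eps N\rfloor$ blocks of each of the other 15 labelings;
\item $s$ \emph{pilots}, which are degree-one checks with one port, where $s$ is the least even integer with $s\ge A\sqrt N+1$;
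\item for $1\le j\le\ell$, $n_j=\lceil A\sqrt N2^{-j}\rceil$ \emph{helper} checks of degree $4^j$, each edge of which leads to its own \emph{tap}, a variable node with two ports;
\item $N$ further taps, each attached to a degree-two check whose other neighbor is a variable of degree one.
\end{itemize}
Match all ports uniformly at random, joining each pair through a degree-two variable node with edges of type 1. Between adjacent nodes of the same kind insert a degree-two node of the other kind, so that every port is a type-1 check socket. All variables except the $N$ centers of the first item are punctured.

Each internal edge position of each labeling gets its own edge type. Blocks are trees, so the random matchings reproduce them. The taps use three more types: one toward their ports, one toward their third neighbors, and one for the degree-one variables. The last item serves only to give these types at least $N$ edges each.

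Counting half a variable for each port, a degree-three check adds $1/2$ to $NR$, and a degree-three variable adds $-1/2$. The 16 labelings sum to zero and the transmitted one contributes $1$. Each pilot contributes $-1/2$, and each helper with its taps contributes $-1$. Hence, for large $N$,
\[
NR=N-\lfloor\eps N\rfloor-\frac s2-\sum_jn_j\ge(1-\eps)N-2A\sqrt N .
\]

With $x_1=\xi$ frozen we have $y_1=\xi$ and $h=(1-\bar\xi^{\,2})^3$, which equals $1/2$ at an interior point. The other messages follow from a bounded number of substitutions. Near that point they are bounded away from zero and have bounded derivatives. For the helpers this follows from the bound $1/(1-a)$ on the derivative of a generating function at $a$. So the sequence is single-mode, with constant $\Lambda$.

\emph{The decoding process.} Give each port an independent exponential clock of rate one. Call a port \emph{ready} if it is unpaired and its own part has determined its value. Initially only the pilots are ready. Hold one ready port, wait until another unpaired port rings, pair the two, and repeat. Let $\mathcal R(\tau)$ be the number of ready ports, and let $T$ be the time at which it reaches zero.

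Up to time $T$, each part knows exactly what follows from the channel and its rung ports. A ring at a ready port lowers $\mathcal R$ by two, and such rings occur at rate $\mathcal R-1$. A ring at an undetermined port consumes one ready port and sends a value into the part.

Inside a block this value splits at a variable node and stops at a check reached for the first time. It passes through a check reached for the second time. So $\mathcal R$ changes by the sum of $\zeta_n$ over the degree-three nodes $n$ reached for the first time, where $\zeta_n=1$ for a variable and $\zeta_n=-1$ for a check. Blocks with a received center, and taps, only pass values along. A helper of degree $d$ adds $2$ to $\mathcal R$ at the time $\tau_*$ when $d-1$ of its taps have been reached.

Let $\tau_n$ be the time at which block node $n$ is first reached. For $\tau\le T$ we obtain
\begin{equation}\label{eq:ripple}
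e^{2\tau}(\mathcal R(\tau)-1)=s-1+\mathcal Y(\tau)+\mathcal H(\tau)-2\mathcal K(\tau).
\end{equation}
Here $\mathcal Y(\tau)=\sum_n\zeta_ne^{2\tau_n}1_{\{\tau_n\le\tau\}}$ runs over blocks with no received bit, and $\mathcal H(\tau)=2\sum e^{2\tau_*}1_{\{\tau_*\le\tau\}}$ runs over helpers. Both are defined for all $\tau$ by the clocks. The last term $\mathcal K$ is a martingale with bracket $\int e^{4u}(\mathcal R-1)\,du$.

\emph{The blocks.} Consider first $16\lfloor\eps N\rfloor$ blocks with independent uniform labelings, and call the corresponding sum $\mathcal Y_0$. Reveal each label only when its node is first reached. Then $\mathcal Y_0$ is a martingale.

A node passes on the minimum or the maximum of two independent arrival times, with equal probability. This preserves the exponential law, so $\tau_n$ is exponential with rate three. By Doob's inequality, $\E\sup_{u\le\tau}\mathcal Y_0(u)^2\le CNe^\tau$.

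In the real graph each of the 16 labelings occurs $\eps N+O_P(\sqrt N)$ times among the blocks with no received bit. The two collections can be coupled so that the expected number of unmatched blocks is at most $C\sqrt N$. For any fixed labeling, $\E\sum_ne^{2\tau_n}\le16\cdot4\cdot3$. Hence $\E\sup|\mathcal Y-\mathcal Y_0|\le C\sqrt N$.

\emph{The helpers.} At time $\tau$, the number of unreached taps of a degree-$d$ helper is binomial with mean $de^{-2\tau}$. Markov's and Chebyshev's inequalities give
\[
\P(d/4\le e^{2\tau_*}\le d)\ge\tfrac12-\tfrac49=\tfrac1{18}.
\]
Since $n_j\ge N^{0.15}$, with probability $1-o(1)$ we have
\begin{equation}\label{eq:push}
s-1+\mathcal H(j\ln2)\ge A\sqrt N\,2^j/40\qquad(0\le j\le\ell).
\end{equation}
The variable $e^{-2\tau_*}$ is the second smallest of $d$ uniform variables, so $\E e^{2\tau_*}=d$. For $\tau\le(j+1)\ln2$ it follows that
\[
\E\mathcal H(\tau)\le2\sum_in_i\min(4^i,4^{j+1})\le CA\sqrt N\,2^j .
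\]
Take expectations in \eqref{eq:ripple} at time $\min(\tau,T)$. For $j<\ell$ and the same range of $\tau$, this gives
\[
\E[e^{2\tau}(\mathcal R(\tau)-1);\tau<T]\le CA\sqrt N\,2^j.
\]
Therefore $\E\mathcal K(\min(\tau,T))^2\le CA\sqrt N\,8^j$.

\emph{Conclusion.} The left side of \eqref{eq:ripple} is negative at $T$. If $j\ln2\le T\le(j+1)\ln2$ and \eqref{eq:push} holds, then one of $|\mathcal Y-\mathcal Y_0|$, $|\mathcal Y_0|$ and $2|\mathcal K|$ is at least $A\sqrt N2^j/120$ at time $T$. By Markov's and Doob's inequalities,
\begin{align*}
\P(T\le\ell\ln2)&\le\frac CA+\sum_{j<\ell}\Bigl(\frac{C}{A^22^j}+\frac{C2^j}{A\sqrt N}\Bigr)+o(1)\\
&\le\frac{C'}A+o(1).
\end{align*}

At time $\ell\ln2$ a port is still unrung with probability $u=2^{-\ell}\le2N^{-0.35}$. If the process is still running, a transmitted bit is unknown only when each of its three checks has an unrung port. The expected number of such bits is at most $N(2u)^3=o(1)$.

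Every unknown variable lies in or next to a block or tap with at least two unrung ports. The expected number of these is $O(Nu^2)=O(N^{0.3})$. So with probability at least $1-C'/A-o(1)$ the decoder succeeds and recovers every transmitted bit.

In that case, a solution of the parity checks that vanishes on the transmitted bits is supported on the at most $N^{2/5}$ remaining nodes. The transmitted code therefore has dimension at least $NR-N^{2/5}$. This proves Theorem~\ref{thm:ach}.

\end{document}
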